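# Stabilizability of Models Identified by Regularized Dynamic Regressor Extension, and Adaptive Control with Unmodified Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under semi-excitation, the regularized dynamic regressor extension and mixing procedure identifies only a projection of the unknown parameters. For continuous-time single-input single-output linear plants, it is determined when the identified model can have a pole–zero cancellation in the open right half-plane. For noise-free data from rest, such cancellations are excluded for all plants if and only if the regressor filter is dissipative. For stationary data and strictly dissipative filters, a uniform shift is the only rule for increasing the eigenvalues of the extended regressor that always excludes them. With such a filter, a large enough shift gives a stabilizable model at every instant for arbitrary signals. Finally, with a sufficiently dissipative filter, unmodified least squares and a sampled-data certainty-equivalence controller exponentially regulate every coprime strictly proper plant with a known order bound, provided that disturbances decay at a sufficient exponential rate. A test input is applied only when the Riccati equation of the model is unsolvable, which happens finitely many times.

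## 1. Introduction

The dynamic regressor extension and mixing (DREM) procedure [2] turns a linear regression into scalar equations whose common regressor is a determinant. If the excitation covers only a subspace, the determinant vanishes and adaptation stops. Glushchenko and Lastochkin [1] removed this restriction by substituting a positive constant for the small eigenvalues of the Kreisselmeier matrix [3]. In place of the unknown vector $\theta$, their law estimates its orthogonal projection $\Theta$ onto the excited subspace. They name adaptive control and over-parameterization among the intended applications.

The vector $\Theta$ reproduces the measured output. A controller, however, is designed for a dynamic model, and the design is possible only if that model is stabilizable. This raises the question studied here: *which plant does the regularized estimate describe, and can it be stabilized?* The question is most acute when only an upper bound on the plant order is known. If the bound exceeds the order, every exact model has a common factor in its numerator and denominator, and the regularization selects that factor.

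Two lines of earlier work are related to this question.

The first concerns identification with excess parameters. Kumaresan [4] showed that the extraneous zeros of a minimum-norm linear predictor lie inside the unit circle. Over-parameterized estimation and pole assignment in discrete time were studied in [5]. Under persistently exciting data, recursive least squares converges to the equivalent model that minimizes its regularization term [6]. Recent continuous-time methods remove the excess explicitly. In [7] a threshold test recovers the order of a stable plant from a sufficiently rich input. In [8] an exact rank decomposition of sufficiently exciting data precedes an offline design.

The second concerns loss of stabilizability in indirect adaptive control. The usual remedies modify the least-squares estimate by a search, a random perturbation or a penalty [9–12]. Polderman [13] instead applies excitation for a finite time to avoid cancellations, for plants of known order. Stabilizers for plants of unknown order also exist [14, 15], so their existence is not the issue here.

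This paper shows that the answer depends on two choices that play no role in the convergence analysis of [1]: the coordinates of the regressor filter and the form of the eigenvalue substitution.

- For noise-free data from rest, the cancelled modes of $\Theta$ are found exactly. They avoid the open right half-plane for all plants if and only if the filter is dissipative. Every companion filter of order three or higher fails this test (Theorem 1).
- On stationary data, among all rules that increase eigenvalues, only uniform shifts avoid such modes for all strictly dissipative filters. The rule of [1] with a positive threshold does not (Theorem 2).
- With a sufficiently dissipative filter, an explicit shift makes the model stabilizable at every instant, for any excitation and any noise, at the price of a bias (Theorem 3).
- With the same filter, ordinary least squares suffices for global exponential regulation of coprime plants with a known order bound (Theorem 4). No projection, estimate modification, gain limit or rank threshold is used. The controller is sampled, uses a test input finitely many times, and admits only decaying disturbances.

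The use of a data Gram matrix as a Lyapunov matrix goes back to [16] and underlies the designs of [17]. Regularization was used to enforce stability of identified models in [18]. Theorem 3 and the sufficiency part of Theorem 2 build on these ideas.

### *Notation*

All signals are measurable and locally bounded on $[0,\infty)$. The symbol $D$ denotes $d/dt$, $v^*$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean norm. For a symmetric matrix $M$, the matrix $f(M)$ is obtained by applying $f$ to the eigenvalues.

**Definition 1.** A number $\zeta\in\mathbb C$ is a *hidden mode* of a pair $(A,B)$ if $v^*A=\zeta v^*$ and $v^*B=0$ for some $v\ne0$.

No feedback moves a hidden mode. By the Hautus test, a pair is stabilizable if and only if all its hidden modes have negative real parts.

**Definition 2.** A matrix $F$ is *dissipative* if $F+F^{\rm T}\le0$, and *strictly dissipative* if $F+F^{\rm T}<0$.

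The following facts are standard [19]. The Riccati equation

$$A^{\rm T}P+PA-PBB^{\rm T}P+I=0\tag{1.1}$$

has a solution $P>0$ if and only if $(A,B)$ is stabilizable. This condition is open, and the solution is unique and continuous in $A$. The matrix $A-BB^{\rm T}P$ is Hurwitz, and its eigenvalues are among those of

$$\begin{bmatrix}A&-BB^{\rm T}\\-I&-A^{\rm T}\end{bmatrix}.\tag{1.2}$$

## 2. Problem statement

### 2.1. Regression generated by a plant

Consider a plant with scalar input $u$ and scalar output $z$:

$$a(D)z=b(D)u,\qquad \deg b<\deg a\le N.\tag{2.1}$$

The polynomial $a$ is monic, and only $N$ is known. Let $(F_0,g)$ be a controllable pair of order $N$ with a Hurwitz characteristic polynomial $\Lambda(s)$. The regressor $\overline\varphi\in\mathbb R^{2N}$ is the state of the filter

$$\dot{\overline\varphi}=F\overline\varphi+Bu+Gz,\qquad F=\begin{bmatrix}F_0&0\\0&F_0\end{bmatrix},\quad B=\begin{bmatrix}g\\0\end{bmatrix},\quad G=\begin{bmatrix}0\\g\end{bmatrix}.\tag{2.2}$$

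For $x\in\mathbb R^N$ put $p_x(s)=\Lambda(s)\,x^{\rm T}(sI-F_0)^{-1}g$. The map $x\mapsto p_x$ is a linear bijection onto the polynomials of degree less than $N$, and the coefficient of $s^{N-1}$ is $x^{\rm T}g$.

A vector $\vartheta=(\vartheta_u;\vartheta_z)\in\mathbb R^{2N}$ defines the *model*

$$\dot x=A_\vartheta x+Bu,\qquad z=\vartheta^{\rm T}x,\qquad A_\vartheta=F+G\vartheta^{\rm T}.\tag{2.3}$$

Its transfer function is $b_\vartheta/a_\vartheta$, where $a_\vartheta=\Lambda-p_{\vartheta_z}$ and $b_\vartheta=p_{\vartheta_u}$. The hidden modes of $(A_\vartheta,B)$ are called the hidden modes of $\vartheta$.

**Proposition 1.** *Let $\Lambda(\zeta)\neq0$. Then $\zeta$ is a hidden mode of $\vartheta$ if and only if $a_\vartheta(\zeta)=b_\vartheta(\zeta)=0$.*

This and all later statements are proved in the Appendix.

Each monic polynomial $\pi$ of degree $N-\deg a$ gives a vector $\theta$ with $a_\theta=a\pi$ and $b_\theta=b\pi$. For this vector,

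$$z=\overline\varphi^{\rm T}\theta+w.\tag{2.4}$$

For the plant (2.1), $\Lambda(D)w=0$, and $w\equiv0$ if the plant and the filter start from rest. External disturbances, when present, are included in $w$.

### 2.2. Dynamic regressor extension and regularization

The extension step, with $l\ge0$, is

$$\dot\varphi=-l\varphi+\overline\varphi\,\overline\varphi^{\rm T},\qquad \dot y=-ly+\overline\varphi z,\qquad \varphi(0)=0,\quad y(0)=0.\tag{2.5}$$

The law of [1] moves the estimate, with a scalar gain, toward $f(\varphi)^{-1}y$, where

$$f(\lambda)=\begin{cases}\lambda,&\lambda\ge\overline\varepsilon,\\ \varepsilon,&\lambda<\overline\varepsilon.\end{cases}\tag{2.6}$$

If $w\equiv0$ and only the zero eigenvalues are substituted, this target is

$$\Theta=\theta-V_2V_2^{\rm T}\theta,\tag{2.7}$$

where the columns of $V_2$ form an orthonormal basis of $\ker\varphi(t)$. When this nullspace is constant and the regressor is semi-persistently exciting, the estimate converges to $\Theta$ exponentially [1, Theorem 2].

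The aim is to locate the hidden modes of the regularized estimates, to find the filters and rules $f$ that keep them out of the right half-plane, and to use the resulting estimate for control.

## 3. Main result

### 3.1. Hidden modes of the identified parameters

**Theorem 1.** *Let $w\equiv0$, fix $t>0$, and let $\Theta$ be given by (2.7).*

1) *Let $\zeta$ be a hidden mode of $\Theta$ with vector $v$. Then either $\zeta$ is an eigenvalue of $V_2^{\rm T}FV_2$, or $v^*\overline\varphi(\tau)$ is a nonzero multiple of $e^{\zeta\tau}$ on $[0,t]$.*

2) *Let $\overline\varphi(0)=0$, and let $u$ be nonzero on a subset of $[0,t]$ of positive measure. Then $\Theta$ has the transfer function of the plant, and its hidden modes are exactly the eigenvalues of $V_2^{\rm T}FV_2$. For a coprime plant of order $N-1$ the only hidden mode is*

$$\zeta=\frac{\alpha^{\rm T}F_0\alpha+\beta^{\rm T}F_0\beta}{\|\alpha\|^2+\|\beta\|^2},\qquad p_\alpha=a,\quad p_\beta=b.\tag{3.1}$$

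3) *Under the conditions of statement 2, the hidden modes satisfy $\operatorname{Re}\zeta\le\frac12\lambda_{\max}(F_0+F_0^{\rm T})$ for every plant. If $F_0$ is not dissipative, then $\Theta$ has a positive hidden mode for a nonempty open set of coprime plants of order $N-1$.*

Thus two realizations of the same filter polynomial can give opposite answers. For the companion realization, with states $s^j/\Lambda(s)$ and $N\ge3$, the vector $x=(1,1,0,\dots,0)^{\rm T}$ gives $x^{\rm T}F_0x=1$. No choice of $\Lambda$ makes this realization dissipative. A diagonal filter with distinct negative poles is always strictly dissipative.

The upper bound in statement 3 is a continuous-time counterpart of the result of [4], where the filter is a delay line.

### 3.2. Admissible substitutions of eigenvalues

With inexact data, small nonzero eigenvalues must also be altered. The possible rules are compared here in steady state.

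Call $u,z$ *stationary* if they are bounded and the following limits exist:

$$\Sigma=\lim_{t\to\infty}\frac1t\int_0^t\overline\varphi\,\overline\varphi^{\rm T}d\tau,\qquad \sigma=\lim_{t\to\infty}\frac1t\int_0^t\overline\varphi z\,d\tau .$$

These are the limits of $\varphi/t$ and $y/t$ for $l=0$. No excitation is assumed, and the signals need not satisfy (2.1).

A *rule* is any function $f:[0,\infty)\to(0,\infty)$ with $f(\lambda)\ge\lambda$. It need not be continuous. A rule is *admissible* if $\theta_f=f(\Sigma)^{-1}\sigma$ has no hidden mode with positive real part, for every $N$, every filter with strictly dissipative $F_0$, and all stationary signals.

**Theorem 2.** *A rule is admissible if and only if there is a constant $\varepsilon\ge0$ such that*

$$f(\lambda)=\lambda+\varepsilon\quad\text{for all }\lambda>0.\tag{3.2}$$

*If $\varepsilon>0$, then $\theta_f$ is stabilizable for all such filters and signals. Every rule not of the form (3.2) already fails for $N=4$, with $u=0$ and with $z$ a noise-free oscillation of a fourth-order plant.*

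In particular, the rule (2.6) with $0<\overline\varepsilon\le\varepsilon$ is inadmissible. So is the clipping rule $\max\{\lambda,\varepsilon\}$.

**Remark 1.** No continuous function of $(\Sigma,\sigma)$ can always return a model that is both exact and stabilizable. Take constant signals with $u^2+z^2=1$. Exactness means that $(a_\vartheta(0),b_\vartheta(0))=\kappa\,(u,z)$ for a scalar $\kappa$. The pair $(\Sigma,\sigma)$ is even in $(u,z)$, so $\kappa$ is a continuous odd function on the circle. It vanishes somewhere, and there $\zeta=0$ is a hidden mode.

### 3.3. Stabilizability at every instant

The shift (3.2) is now applied at finite times.

**Assumption 1.** There is $q>0$ such that $F_0+F_0^{\rm T}+lI\le-qI$.

This is a design condition. Every $\Lambda$ whose roots satisfy $\operatorname{Re}s<-l/2$ has such a realization, obtained from a Lyapunov equation by a change of coordinates.

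For $\varepsilon(t)>0$ define

$$\Phi=\varphi+\varepsilon(t)I,\qquad \hat\theta=\Phi^{-1}y.\tag{3.3}$$

Applying the same operations to the input gives a feedback gain:

$$\dot y_u=-ly_u+\overline\varphi u,\quad y_u(0)=0,\qquad K=y_u^{\rm T}\Phi^{-1},\qquad A_c=A_{\hat\theta}+BK.\tag{3.4}$$

**Theorem 3.** *Let Assumption 1 hold, and let $u,z$ be arbitrary signals.*

1) *Whenever $q\varepsilon(t)>\|\overline\varphi(t)\|^2$, all eigenvalues of $A_c(t)$ have real part less than $-l/2$. In particular, the model $\hat\theta(t)$ is stabilizable for all $t\ge0$ if*

$$\varepsilon(t)=\varepsilon_0+\|\overline\varphi(t)\|^2/q,\qquad\varepsilon_0>0.\tag{3.5}$$

2) *If $l>0$, $\overline\varphi$ is bounded and $\varepsilon$ is any positive constant, then the time-varying system $\dot x=A_c(t)x$ is uniformly exponentially stable.*

3) *For every representation (2.4),*

$$\int_0^te^{-l(t-\tau)}\big(z(\tau)-\overline\varphi^{\rm T}(\tau)\hat\theta(t)\big)^2d\tau\le\varepsilon(t)\|\theta\|^2+\int_0^te^{-l(t-\tau)}w^2(\tau)\,d\tau .$$

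*If $w\equiv0$ and $\lambda_+$ is the least nonzero eigenvalue of $\varphi(t)$, then $\|\hat\theta-\Theta\|\le\varepsilon\|\theta\|/(\varepsilon+\lambda_+)$.*

Statement 3 consists of the usual ridge regression bounds and measures the cost of (3.5). For $l>0$, the weighted mean-square misfit is at most $l\varepsilon(t)\|\theta\|^2+\sup w^2$. For $l=0$, $w\equiv0$, bounded signals and $\lambda_+\to\infty$, the difference $\hat\theta-\Theta$ tends to zero while the model stays stabilizable.

The gain $K$ stabilizes the model, but it need not stabilize the plant. The plant is treated next.

### 3.4. Adaptive control with unmodified estimates

Take $l>0$ and $\varepsilon(t)=\varepsilon_0e^{-lt}$ in (3.3), with $\varepsilon_0>0$. This amounts to starting the Kreisselmeier matrix at $\varepsilon_0I$. The estimate is then ordinary least squares with forgetting.

**Assumption 2.** Equation (2.4) holds with $e^{lt/2}w\in L_2$ and with a vector $\theta$ whose hidden modes satisfy $\operatorname{Re}\zeta<-l/2$.

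Under Assumption 1, every coprime plant (2.1) satisfies Assumption 2 for all initial conditions. To see this, take $\pi=(s+l)^{N-\deg a}$ and apply Proposition 1. The plant may be unstable and non-minimum-phase, and the sign of its gain is unknown. Input disturbances and measurement noise are admitted if they belong to $L_2$ after multiplication by $e^{lt/2}$.

**Proposition 2.** *Let Assumptions 1 and 2 hold. For any input, bounded or not:*

1) *$\hat\theta(t)$ has a limit $\theta_\infty$, and $e^{lt/2}(z-\overline\varphi^{\rm T}\theta_\infty)\in L_2$;*

2) *if $(\theta_\infty-\theta)^{\rm T}A_\theta^jB=0$ for all $j\ge0$, then every hidden mode of $\theta_\infty$ satisfies $\operatorname{Re}\zeta<-l/2$.*

The condition in statement 2 says that the limit has the transfer function of the plant.

Fix any $h>0$ and put $t_k=kh$ and $A_k=A_{\hat\theta(t_k)}$. Let $P_k>0$ solve (1.1) for the matrix $A_k+\frac l2I$, if such a solution exists. For $t\in[t_k,t_{k+1})$ set

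$$u(t)=\begin{cases}-B^{\rm T}P_k\,e^{(A_k-BB^{\rm T}P_k)(t-t_k)}\,\overline\varphi(t_k),&\text{if }P_k\text{ exists},\\[2pt] \big(1+\|\overline\varphi(t_k)\|\big)\,\mathbf 1\{t\ge t_k+h/2\},&\text{otherwise}.\end{cases}\tag{3.6}$$

The first branch applies, for one period, the input that is optimal for the current model. It is a system-matched hold in the sense of [20]. It is used however close the model is to losing stabilizability.

**Theorem 4.** *Let $l>0$, $\varepsilon(t)=\varepsilon_0e^{-lt}$, and let Assumptions 1 and 2 hold. Then, for every initial condition of the loop closed by (3.6):*

1) *the estimate $\hat\theta(t)$ converges;*

2) *the second branch of (3.6) is used only finitely many times;*

3) *$\|\overline\varphi(t)\|+|u(t)|+|z(t)-w(t)|=O(e^{-\gamma t})$ for every $\gamma<l/2$.*

The proof has two cases. If the limit has the correct transfer function, Proposition 2 makes it stabilizable, so the gains converge. Otherwise the limit may be unstabilizable and the gains may be unbounded. But a wrong model can keep fitting large signals only along a fixed finite-dimensional family of trajectories. The optimal inputs are incompatible with the exponentially growing members of that family.

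**Remark 2.** Assumption 1 enters the proof only through statement 2 of Proposition 2. It can therefore be dropped if Assumption 2 holds with a vector $\theta$ that has no hidden modes.

**Remark 3.** Theorem 4 gives no uniform bound on the transient. It also does not cover persistent noise, which the methods of [10–12] address.

## 4. Mathematical Modelling

The examples below are evaluated in closed form.

### 4.1. Choice of the filter

Let $N=3$ and $\Lambda=(s+1)^3$. Take the stable minimum-phase plant

$$\frac{b(s)}{a(s)}=\frac{3(s+1)}{s^2+s+1},$$

started from rest with any nonzero input.

For the companion filter, $\alpha=(1,1,1)^{\rm T}$ and $\beta=(3,3,0)^{\rm T}$. Formula (3.1) gives

$$\zeta=\frac{-5+9}{21}=\frac4{21}>0.$$

The vector $\Theta$ fits the data exactly, but (1.1) has no positive definite solution for its model.

Now realize the same $\Lambda$ as a cascade with states $(s+1)^{-j}$, $j=1,2,3$. This filter is strictly dissipative. Here $\alpha=(1,-1,1)^{\rm T}$ and $\beta=(0,3,0)^{\rm T}$, so

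$$\zeta=\frac{-5-9}{12}=-\frac76.$$

### 4.2. Choice of the substitution

Let $u=0$, let $z$ be a nonzero solution of $\ddot z+\frac72z=0$, and take

$$F_0=\begin{bmatrix}-2&1\\1&-2\end{bmatrix},\qquad g=\begin{bmatrix}4\\-1\end{bmatrix}.$$

Then $\theta_z=(\frac12,-2)^{\rm T}$. The nonzero block of $\Sigma$ is $\operatorname{diag}(14\lambda,\lambda)$, where $\lambda$ depends on the amplitude. The estimated numerator is zero, so all roots of the estimated denominator are hidden modes.

If $\lambda<\overline\varepsilon\le14\lambda$, the rule (2.6) gives the denominator

$$s^2+2(1-\lambda/\varepsilon)s-\tfrac12(1-8\lambda/\varepsilon).$$

It has a positive root whenever $\varepsilon>8\lambda$. The shift (3.2) with $\varepsilon=\lambda$ gives the Hurwitz polynomial $s^2+\frac{17}{15}s+\frac{26}{15}$.

### 4.3. Transient of the estimate

Let $\Lambda=(s+1)(s+3)$, $a=(s-1)(s-3)$ and $b=s-2$, with a step input applied from rest. Then $\Theta=\theta$. Started at zero, and with only zero eigenvalues substituted, the law of [1] moves along the segment $\kappa\theta$, $0\le\kappa<1$.

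On this segment the numerator vanishes at $s=2$, and the denominator there equals $15-16\kappa$. Every convergent run therefore passes through a model with the hidden mode $2$, whatever the filter realization. Under Assumption 1, the estimate (3.3), (3.5) never does.

## 5. Conclusion

The model identified by regularized regressor extension can fit the data exactly and still be unstabilizable. For noise-free data from rest, a dissipative filter is necessary and sufficient to exclude cancellations in the open right half-plane for all plants. For stationary data and strictly dissipative filters, the uniform shift is the only admissible way to increase the eigenvalues.

Under Assumption 1, a large enough shift gives a stabilizable model at every instant. An exponentially vanishing shift, combined with the controller (3.6), regulates every coprime plant of order at most $N$ when disturbances decay sufficiently fast.

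The following problems remain open:

- whether Theorem 4 holds with continuous feedback in place of the hold;
- how to extend it to several inputs, where Lemma A below fails;
- how to obtain closed-loop bounds under persistent noise.

## Appendix

Throughout, $A=A_\theta$ and $\mathcal C=\operatorname{span}\{A^jB:j\ge0\}$.

**Lemma A.** *Let a real vector $c$ be not orthogonal to $\mathcal C$. There is a row $L$ such that every solution of $\dot x=Ax+Bu$ with $c^{\rm T}x\equiv0$ on an interval satisfies $u=Lx$ almost everywhere on that interval.*

*Proof.* Let $j$ be the least index with $c^{\rm T}A^jB\ne0$. Successive differentiation gives $c^{\rm T}A^ix\equiv0$ for $i\le j$, and then $c^{\rm T}A^{j+1}x+c^{\rm T}A^jB\,u=0$ almost everywhere. Take $L=-c^{\rm T}A^{j+1}/(c^{\rm T}A^jB)$. ∎

### Proof of Proposition 1

The eigenvector equation reads $v^*(\zeta I-F)=(v^*G)\vartheta^{\rm T}$. Since $\zeta I-F$ is invertible, $v^*G\ne0$. Normalizing $v^*G=1$ gives $v^*=\vartheta^{\rm T}(\zeta I-F)^{-1}$. For this vector, $v^*G=1$ is equivalent to $a_\vartheta(\zeta)=0$, and $v^*B=0$ is equivalent to $b_\vartheta(\zeta)=0$. ∎

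### Proof of Theorem 1

**1.** On $[0,t]$ we have $V_2^{\rm T}\overline\varphi=0$. Hence $z=\Theta^{\rm T}\overline\varphi$ and $\dot{\overline\varphi}=A_\Theta\overline\varphi+Bu$. It follows that $v^*\overline\varphi(\tau)=e^{\zeta\tau}v^*\overline\varphi(0)$.

If this function vanishes, then $v=V_2\eta$ for some $\eta\neq0$. Multiply $v^*A_\Theta=\zeta v^*$ by $V_2$ and use $\Theta^{\rm T}V_2=0$. This gives $\eta^*V_2^{\rm T}FV_2=\zeta\eta^*$.

**2.** Since $\overline\varphi(0)=0$, the second alternative of statement 1 is impossible. Also, $\overline\varphi$ stays in $\mathcal C$.

Suppose that some $c\in\ker\varphi(t)$ is not orthogonal to $\mathcal C$. Lemma A gives $\dot{\overline\varphi}=(A+BL)\overline\varphi$ on $[0,t]$. Then $\overline\varphi\equiv0$ and $u=0$ almost everywhere, which is excluded. Hence $\ker\varphi(t)=\mathcal C^\perp$.

The matrices $A_\Theta$ and $A$ therefore agree on $\mathcal C$. Thus $\Theta^{\rm T}A_\Theta^jB=\theta^{\rm T}A^jB$ for all $j$, and the transfer functions coincide. The subspace $\mathcal C$ is $A_\Theta$-invariant and contains $B$, so

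$$V_2^{\rm T}A_\Theta=(V_2^{\rm T}FV_2)V_2^{\rm T},\qquad V_2^{\rm T}B=0.$$

Consequently, every eigenvalue of $V_2^{\rm T}FV_2$ is a hidden mode.

For $v=(v_u;v_z)$,

$$v^{\rm T}(sI-A)^{-1}B=\frac{p_{v_u}a+p_{v_z}b}{\Lambda a}.$$

If $a,b$ are coprime and $\deg a=N-1$, this vanishes exactly when $v$ is a multiple of $(-\beta;\alpha)$. This proves (3.1).

**3.** Every eigenvalue of $V_2^{\rm T}FV_2$ equals $v^*Fv$ for a unit vector $v$, which gives the bound.

If $F_0$ is not dissipative, then $N\ge2$. The nonempty open symmetric cone $\{x:x^{\rm T}F_0x>0\}$ contains a vector $\alpha$ with $\alpha^{\rm T}g=1$. Take $a=p_\alpha$ and let $b$ be a small nonzero constant. The plant is coprime and (3.1) is positive. Both properties persist under small changes of the coefficients. ∎

### Proof of Theorem 2

**Sufficiency.** By the Cauchy–Schwarz inequality, $\sigma$ is orthogonal to $\ker\Sigma$. Under (3.2), the vector $\theta_f$ therefore lies in the range of $\Sigma$ and satisfies $(\Sigma+\varepsilon I)\theta_f=\sigma$.

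Let $\zeta$ be a hidden mode with a unit vector $v$. The function $|v^*\overline\varphi|^2$ is bounded, so its derivative has zero mean. Since $v^*B=0$,

$$0=\operatorname{Re}v^*(F\Sigma+G\sigma^{\rm T})v=(v^*\Sigma v+\varepsilon)\operatorname{Re}\zeta-\varepsilon\operatorname{Re}v^*Fv.$$

If $\varepsilon>0$, this gives $\operatorname{Re}\zeta<0$. If $\varepsilon=0$, then $\operatorname{Re}\zeta=0$ or $\Sigma v=0$. In the latter case $\theta_f^{\rm T}v=0$, so $\zeta=v^*Fv$ has negative real part.

**Necessity.** Suppose that $0<\lambda_1<\lambda_2$ and that the numbers $d_j=f(\lambda_j)-\lambda_j\ge0$ are different. Choose $\mu_1,\mu_2$ with $\lambda_1<\mu_1<\lambda_2<\mu_2$, and put

$$\Sigma_0=\operatorname{diag}(\nu_1,\dots,\nu_4)=\operatorname{diag}(\mu_1,\mu_2,\lambda_1,\lambda_2).$$

For $g,\rho\in\mathbb R^4$ define

$$(F_0)_{ii}=-\frac{g_i\rho_i}{\nu_i},\qquad (F_0)_{ij}=\frac{g_i\rho_j+\rho_ig_j}{\nu_i-\nu_j}\quad(i\ne j),\qquad M=F_0+g\rho^{\rm T}f(\Sigma_0)^{-1}.$$

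An entrywise check gives

$$F_0\Sigma_0+\Sigma_0F_0^{\rm T}+g\rho^{\rm T}+\rho g^{\rm T}=0,\qquad F_0+F_0^{\rm T}=-2\operatorname{diag}(g_i\rho_i/\nu_i).\tag{A.1}$$

*Step 1: an unstable matrix $M$.* First let $g_3=g_4=\rho_1=\rho_2=0$. Then

$$M=\begin{bmatrix}0&\tilde C\\-C^{\rm T}&0\end{bmatrix},\qquad C_{ij}=\frac{g_i\rho_{j+2}}{\mu_i-\lambda_j},\qquad \tilde C_{ij}=C_{ij}\frac{\mu_i+d_j}{f(\lambda_j)}.$$

The matrix $H=\tilde CC^{\rm T}$ has entries

$$H_{ik}=g_ig_k\sum_{j=1}^2\frac{\rho_{j+2}^2\,(\mu_i+d_j)}{f(\lambda_j)(\mu_i-\lambda_j)(\mu_k-\lambda_j)}.$$

Put

$$\omega_j=\frac{\rho_{j+2}^2}{f(\lambda_j)(\mu_1-\lambda_j)(\mu_2-\lambda_j)},\qquad \bar\mu=\frac{\mu_1+\mu_2}{2}.$$

The denominator of $\omega_1$ is positive and that of $\omega_2$ is negative. We can therefore choose $\rho_3,\rho_4>0$ so that $\omega_1=\bar\mu+d_2$ and $\omega_2=-(\bar\mu+d_1)$. Then

$$H_{12}=g_1g_2(\mu_1-\bar\mu)(d_2-d_1)=-H_{21}.$$

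Each $H_{ii}$ is a positive multiple of $g_i^2$. Choose $g_1,g_2>0$ so that $H_{11}=H_{22}$. The eigenvalues $H_{11}\pm\mathrm iH_{12}$ of $H$ are then not real.

The matrix $M^2$ is block diagonal with first block $-H$. Hence $M$ has an eigenvalue off the imaginary axis. Since $\operatorname{tr}M=0$, it has one with positive real part.

Now replace the four zero entries of $g$ and $\rho$ by a small positive number. The matrix $\Sigma_0$ is unchanged, so $M$ varies continuously and keeps such an eigenvalue. By (A.1), $F_0$ becomes strictly dissipative.

*Step 2: signals with these mean values.* Put $A_0=F_0+g\rho^{\rm T}\Sigma_0^{-1}$. By (A.1), the matrix $S=\Sigma_0^{-1/2}A_0\Sigma_0^{1/2}$ is skew-symmetric.

A hidden mode of $(F_0,g)$ would be an eigenvalue of both $F_0$ and $A_0$. The first matrix is Hurwitz and the second has imaginary spectrum, so $(F_0,g)$ is controllable. Hence $A_0$ is cyclic. Being also diagonalizable, it has simple eigenvalues. Thus $e^{St}$ rotates two orthogonal planes with different nonzero frequencies.

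Take $x_0$ with a component of length $\sqrt2$ in each plane, and set

$$x(t)=\Sigma_0^{1/2}e^{St}x_0,\qquad z=\rho^{\rm T}\Sigma_0^{-1}x,\qquad u=0.$$

Then $\overline\varphi=(0;x)$ solves (2.2), with $\Sigma=\operatorname{diag}(0,\Sigma_0)$ and $\sigma=(0;\rho)$. Other initial states of the filter give the same mean values. The signal $z$ is a free response of the plant $1/\det(sI-A_0)$.

Finally, $A_{\theta_f}=\operatorname{diag}(F_0,M)$, so every eigenvalue of $M$ is a hidden mode. The rule is inadmissible. ∎

### Proof of Theorem 3

Integrate the $\tau$-derivative of $e^{-l(t-\tau)}\overline\varphi(\tau)\overline\varphi^{\rm T}(\tau)$ over $[0,t]$. With $\overline\varphi_0=\overline\varphi(0)$, this gives

$$\overline\varphi\,\overline\varphi^{\rm T}-e^{-lt}\overline\varphi_0\overline\varphi_0^{\rm T}=l\varphi+X+X^{\rm T},$$

where $X=F\varphi+By_u^{\rm T}+Gy^{\rm T}=A_c\Phi-\varepsilon F$. Therefore

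$$A_c\Phi+\Phi A_c^{\rm T}+l\Phi\le\overline\varphi\,\overline\varphi^{\rm T}+\varepsilon(F+F^{\rm T}+lI).\tag{A.2}$$

**1.** If $q\varepsilon>\|\overline\varphi\|^2$, the right-hand side of (A.2) is negative definite. Since $\Phi>0$, the matrix $A_c+\frac l2I$ is Hurwitz.

**2.** For constant $\varepsilon$ we have $\dot\Phi=-l\Phi+l\varepsilon I+\overline\varphi\,\overline\varphi^{\rm T}$. Thus (A.2) gives

$$A_c\Phi+\Phi A_c^{\rm T}-\dot\Phi\le-\varepsilon qI.$$

Also $\varepsilon I\le\Phi\le\kappa I$, where $\kappa=\varepsilon+\sup\|\overline\varphi\|^2/l$. The function $W=x^{\rm T}\Phi^{-1}x$ then satisfies

$$\dot W\le-\varepsilon q\|\Phi^{-1}x\|^2\le-(\varepsilon q/\kappa)W.$$

**3.** The vector $\hat\theta(t)$ minimizes

$$\varepsilon(t)\|\vartheta\|^2+\int_0^te^{-l(t-\tau)}(z-\overline\varphi^{\rm T}\vartheta)^2d\tau.$$

Comparison with $\vartheta=\theta$ gives the first bound. If $w\equiv0$, then $\hat\theta-\Theta=-\varepsilon\Phi^{-1}\Theta$, and $\Theta$ lies in the range of $\varphi$. This gives the second bound. ∎

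### Proof of Proposition 2

Put $\xi=e^{lt/2}\overline\varphi$. **In this proof and the next**, the symbols $u,z,w$ denote the original signals multiplied by $e^{lt/2}$, and $\frac l2I$ is added to $F$ and to every $A_\vartheta$. The subspace $\mathcal C$ is unchanged. Now $F$ is strictly dissipative, $(A,B)$ is stabilizable, $w\in L_2$, and

$$\dot\xi=F\xi+Bu+Gz=A\xi+Bu+Gw,$$

$$\hat\theta=R^{-1}\int_0^t\xi z\,d\tau,\qquad R=\varepsilon_0I+\int_0^t\xi\xi^{\rm T}d\tau .$$

**1.** For $t\ge T$,

$$\hat\theta(t)-\theta=R^{-1}(t)\Big(\int_0^T\xi w\,d\tau-\varepsilon_0\theta\Big)+R^{-1}(t)\int_T^t\xi w\,d\tau .$$

The first term converges as $t\to\infty$, because $R^{-1}$ is nonincreasing. By the Cauchy–Schwarz inequality, the norm of the second is at most $\varepsilon_0^{-1/2}\|w\|_{L_2(T,\infty)}$. Since $T$ is arbitrary, $\hat\theta$ has a limit $\theta_\infty$.

Let $J_t(\vartheta)=\varepsilon_0\|\vartheta\|^2+\int_0^t(z-\xi^{\rm T}\vartheta)^2d\tau$. For $T\le t$ and any $\vartheta$,

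$$J_T(\hat\theta(t))\le J_t(\hat\theta(t))\le J_\infty(\vartheta).$$

Letting $t\to\infty$ and then $T\to\infty$ shows that $\theta_\infty$ minimizes $J_\infty$. Since $J_\infty(\theta)<\infty$, the residual $r=z-\xi^{\rm T}\theta_\infty$ belongs to $L_2$.

**2.** Write $A_\infty=A_{\theta_\infty}$, and let $\zeta$ be a hidden mode of $(A_\infty,B)$ with a unit vector $v$. The hypothesis gives $A_\infty^jB=A^jB$ for all $j$, so $v$ is orthogonal to $\mathcal C$.

Since $(A,B)$ is stabilizable, the projection of $\xi$ onto $\mathcal C^\perp$ obeys a Hurwitz system driven by $w$ alone. Hence $\eta=v^*\xi\in L_2$.

The function $J_\infty$ is therefore finite and quadratic along the directions $\operatorname{Re}v$ and $\operatorname{Im}v$ through $\theta_\infty$. Its minimality gives

$$\int_0^\infty r\,\bar\eta\,dt=\varepsilon_0\theta_\infty^{\rm T}v.\tag{A.3}$$

Next, $\dot\eta=\zeta\eta+(v^*G)r\in L_2$, so $\eta\to0$. Integrate the derivative of $|\eta|^2$ over $[0,\infty)$. Using (A.3) and $v^*G\,\theta_\infty^{\rm T}v=\zeta-v^*Fv$, we obtain

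$$2\big(\|\eta\|_{L_2}^2+\varepsilon_0\big)\operatorname{Re}\zeta=\varepsilon_0v^*(F+F^{\rm T})v-|\eta(0)|^2<0.$$

In the original variables this is $\operatorname{Re}\zeta<-l/2$. ∎

### Proof of Theorem 4

On each period the input is a bounded function fixed at the start of that period, so the solution exists for all time. Statement 1 follows from Proposition 2. In the scaled variables, statement 3 follows if $\|\xi\|+|u|=O(e^{2\delta t})$ for every $\delta>0$.

Write $\xi_k(\tau)=\xi(t_k+\tau)$ and $u_k(\tau)=u(t_k+\tau)$. Call $k$ *regular* if $P_k$ exists. For regular $k$,

$$\hat x_k(\tau)=e^{(A_k-BB^{\rm T}P_k)\tau}\xi(t_k),\qquad u_k=-B^{\rm T}P_k\hat x_k,\qquad \dot{\hat x}_k=A_k\hat x_k+Bu_k.\tag{A.4}$$

For the other indices,

$$u_k=\big(e^{lt_k/2}+\|\xi(t_k)\|\big)\psi,\qquad \psi(\tau)=e^{l\tau/2}\,\mathbf 1\{\tau\ge h/2\}.\tag{A.5}$$

Put $c=\theta_\infty-\theta$. Then $c^{\rm T}\xi=w-r\in L_2$ and $A_k\to A_\infty=A+Gc^{\rm T}$.

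**Case 1: $c$ is orthogonal to $\mathcal C$.** By Proposition 2, $(A_\infty,B)$ is stabilizable. Hence all large $k$ are regular, and $P_k\to P_\infty$.

The difference $\Delta=\xi_k-\hat x_k$ satisfies $\Delta(0)=0$ and

$$\dot\Delta=A_\infty\Delta+(A_\infty-A_k)\hat x_k+Gr(t_k+\tau).$$

Since $r\in L_2$, we have $\sup\|\Delta\|\le o(1)\big(1+\|\xi(t_k)\|\big)$. Therefore

$$\xi(t_{k+1})=e^{(A_\infty-BB^{\rm T}P_\infty)h}\xi(t_k)+o(1)\big(1+\|\xi(t_k)\|\big).$$

The matrix exponential is a strict contraction in a suitable norm. Thus the sequence $\xi(t_k)$ is bounded, and so are $\xi$ and $u$.

**Case 2: $c$ is not orthogonal to $\mathcal C$.** Take $L$ from Lemma A, and put

$$Z=A+BL,\qquad m_k=\|\xi(t_k)\|+\sup_{[0,h)}|u_k|.$$

*Step 1: the normalized inputs are precompact.* For regular $k$, let $\chi_k$ be the characteristic polynomial of $A_k-BB^{\rm T}P_k$. By (1.2) and the boundedness of $A_k$, the roots of $\chi_k$ are bounded uniformly in $k$, even if $P_k$ is unbounded. The Cayley–Hamilton theorem gives

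$$\chi_k(D)\hat x_k=0,\qquad\chi_k(D)u_k=0.\tag{A.6}$$

Consider scalar equations $\chi(D)u=0$, where $\chi$ ranges over a compact set of monic polynomials of degree $2N$ and the initial data range over the unit sphere. The quantity $\sup_{[0,h]}|u|$ is continuous and positive on this compact set, so it is bounded away from zero.

It follows that solutions with $\sup|u|\le1$ have bounded initial data and form a uniformly precompact family. Together with (A.5), this shows that the functions $u_k/m_k$ with $m_k\ge1$ are uniformly precompact.

*Step 2: their limits follow the matrix $Z$.* Take any infinite set of indices with $m_k\ge1$. Along a subsequence, $\xi(t_k)/m_k\to x_0$ and $u_k/m_k\to u_*$ uniformly, with

$$\|x_0\|+\sup|u_*|=1.$$

The limit $u_*$ is either continuous or a multiple of $\psi$.

The $L_2$ norms of $w$ and $c^{\rm T}\xi$ on $[t_k,t_{k+1}]$ tend to zero. Hence $\xi_k/m_k$ converges uniformly to a solution of $\dot x=Ax+Bu_*$ with $c^{\rm T}x\equiv0$. Lemma A gives

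$$x(\tau)=e^{Z\tau}x_0,\qquad u_*=Lx\ \text{ almost everywhere}.\tag{A.7}$$

In particular, $x_0\neq0$.

*Step 3: only finitely many indices are not regular.* For such indices, (A.5) gives $m_k\ge1$ and $\sup|u_k|\ge m_k/2$. If there were infinitely many, Step 2 would produce a limit $u_*$ that is a nonzero multiple of $\psi$. This function has a jump, which contradicts (A.7). Statement 2 follows.

*Step 4: the limits have no exponentially growing component.* Along a subsequence from Step 2, equation (A.4) shows that $\hat x_k/m_k$ converges uniformly to the solution of

$$\dot{\hat x}=A_\infty\hat x+Bu_*,\qquad\hat x(0)=x_0.$$

Since $c^{\rm T}x\equiv0$, we have $A_\infty x=Ax$, and so $\hat x=x$.

Pass to a further subsequence with $\chi_k\to\chi$. All roots of the monic polynomial $\chi$ have nonpositive real parts. Taking the limit in (A.6) in the sense of distributions gives $\chi(D)x=0$, that is, $\chi(Z)x_0=0$. Thus $x_0$ belongs to the spectral subspace $E$ of $Z$ associated with the closed left half-plane.

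*Step 5: the growth bound.* Fix $\delta>0$. The spectral radius of $e^{Zh}$ on $E$ is at most one. Choose a norm $|\cdot|_*$ on $\mathbb R^{2N}$ such that $|e^{Zh}x|_*\le e^{\delta h}|x|_*$ for $x\in E$. Choose $C_0$ such that

$$\|x\|+\sup_{[0,h]}|Le^{Z\tau}x|<C_0|x|_*\quad\text{for all }x\ne0.$$

Then all but finitely many indices with $m_k\ge1$ satisfy

$$m_k\le C_0|\xi(t_k)|_*,\qquad|\xi(t_{k+1})|_*\le e^{2\delta h}|\xi(t_k)|_*.\tag{A.8}$$

Indeed, by Steps 2 and 4, infinitely many violations would give a nonzero $x_0\in E$ with $C_0|x_0|_*\le1$ or $|e^{Zh}x_0|_*\ge e^{2\delta h}|x_0|_*$. The first inequality contradicts the normalization in Step 2 and the choice of $C_0$. The second contradicts the choice of the norm.

If $m_k<1$, then $|\xi(t_{k+1})|_*\le C_1$ for a constant $C_1$, because $w\in L_2$. Hence, for all large $k$,

$$|\xi(t_{k+1})|_*\le\max\big\{C_1,\;e^{2\delta h}|\xi(t_k)|_*\big\}.$$

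Together with (A.8), this gives $m_k=O(e^{2\delta t_k})$. The equation $\dot\xi=A\xi+Bu+Gw$ extends the bound to all times between the samples. ∎
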